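# Sample size thresholds for minimax random designs in polynomial regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial of degree $K$ is fitted on $[-1,1]$ to noisy observations of a function that lies within $L^2$ distance one of the model. The $n$ design points are drawn independently from a distribution chosen by the experimenter. Azriel (2023) found the distribution that is asymptotically minimax for weighted least squares when $K$ is fixed. Here $K$ grows with $n$ and all estimators are allowed. For designs that are asymptotically a positive continuous function times the leverage density, a sharp threshold for $n/K$ is identified. Below it the minimax risk is exponentially large in $K$, and above it the risk is $O(K/n)$. The threshold of Azriel's design is $3\pi/(3\pi-8)=6.61\ldots$ when the noise variance is at most $2/(\pi-2)$, and is larger otherwise. This can be improved: an explicit design has threshold at most $9\pi/5<5.66$. It cannot be improved much further, since for $n\le5.29K$ every design of independent, identically distributed points has exponentially large minimax risk.

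**Key words:** Experimental design, Green function, Leverage sampling, Robust regression.

## 1 Introduction

An experimenter who fits a polynomial to a regression function $m$ seldom believes that $m$ is a polynomial. Following Box and Draper (1959), one therefore asks for a design that works throughout a neighbourhood of the model. For an $L^2$ neighbourhood the design has to be random, because every fixed design has infinite maximal risk (Wiens, 1992).

The simplest random design draws its points independently from one distribution. Azriel (2023) expands the risk of weighted least squares for such designs, with the degree $K$ fixed and $n\to\infty$. He then finds the distribution that minimizes the worst value of the leading term; see also Wiens (2000) and Nie et al. (2018). When the noise is small, its density is proportional to the leverage function. The leading term is of order $K/n$, which suggests that a few observations per parameter should suffice. The expansion does not settle this, as it is uniform neither in $K$ nor in $m$.

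A simple example shows what can go wrong. One of the two halves of $[-1,1]$ contains all $n$ points with probability at least $2^{-n}$. A polynomial that is bounded by one on that half can be as large as $(3+\sqrt8)^K/2$ at the opposite endpoint. This event contributes about $2^{-n}(3+\sqrt8)^{2K}$ to the minimax risk, which is exponentially large when $n\le5.08K$. The events that determine the actual threshold thin out a region without emptying it, and their location depends on the design.

The purpose of this work is to find that threshold, and to see how far it can be lowered by the choice of design. Theorem 1 gives a formula for it, for a class of designs that includes Azriel's. Theorem 2 evaluates the formula for his design when the noise is small, and exhibits a design with a lower threshold. It also shows that the new threshold is within seven percent of the best possible one. The exact optimum is not determined.

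As in Azriel's work, the risk includes the expectation over the design. An experimenter who rejects unfavourable draws is using dependent points, and the lower bounds below do not apply. Earlier work is discussed in Section 3.

## 2 Problem formulation

Let $\mu$ be the uniform distribution on $[-1,1]$ and $\|\cdot\|$ the norm of $L^2(\mu)$. Let $\mathcal P$ be the space of polynomials of degree at most $K$, and put $d=K+1$. Write $\phi=(\phi_0,\ldots,\phi_K)^T$ for the orthonormal Legendre basis and $h=\phi^T\phi$ for the leverage function. The projection of $m$ on $\mathcal P$ is denoted by $\ell$, and $\mathcal M=\{m:\|m-\ell\|\le1\}$.

A *design* is a probability measure $\xi$ on $[-1,1]$. The points $X_1,\ldots,X_n$ are drawn independently from $\xi$, and
$$Y_i=m(X_i)+\varepsilon_i,$$
with independent $N(0,\sigma^2)$ errors and $\sigma>0$. The minimax risk of the design is
$$R_n(\xi)=\inf_{\hat\ell}\sup_{m\in\mathcal M}E\|\hat\ell-\ell\|^2,$$
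where the infimum is over all estimators.

Suppose that $\xi$ has a density $\xi'$ with respect to $\mu$. Azriel's approximation to the maximal risk of weighted least squares is $V(\xi)/n$, where
$$V(\xi)=\sigma^2\int\frac h{\xi'}\,d\mu+\sup\frac h{\xi'}.$$
His Theorem 2 states, in the present notation, that $V$ is minimized by the design $\xi_K^*$ with density proportional to
$$\max\{h,(h_0h)^{1/2}\},\qquad\text{where}\quad\int(h/h_0-1)_+\,d\mu=\sigma^{-2}.\tag{1}$$

Let $\nu_0$ be the arcsine distribution, which is the limit of $(h/d)\mu$. A sequence of designs $\xi_K$ is called *regular with profile $w$* if $\xi_K'=w_Kh/d$, where $w_K$ converges uniformly to a positive continuous function $w$ on $[-1,1]$. Its limit is $\nu=w\nu_0$.

A *pair* $(F,x)$ consists of a nonempty finite union $F\subset[-1,1]$ of nondegenerate closed intervals and a point $x\in[-1,1]\setminus F$. Let $g_F$ be the Green function of the complement of $F$ in the Riemann sphere, and put $g=g_F(\cdot,x)$ and $\gamma=g(\infty)>0$. The function $g$ is nonnegative and vanishes on $F$. It has the representation
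$$g(y)=\gamma-\log|y-x|+\int\log|y-t|\,d\omega(t),\tag{2}$$
where $\omega$ is the harmonic measure at $x$, a probability measure on $F$ (Ransford, 1995, Chapter 4). Define
$$\alpha(w)=\sup_{(F,x)}\frac{2\gamma}{-\log\int e^{-2g}\,w\,d\nu_0}.\tag{3}$$

**Theorem 1.** *Let $\xi_K$ be regular with profile $w$.*

*(i) If $\alpha<\alpha(w)$, there is $c>0$ such that $R_n(\xi_K)\ge\sigma^2e^{cK}$ for all large $K$ and all $n\le\alpha K$.*

*(ii) If $\alpha>\alpha(w)$, there is $C$ such that, for all large $K$ and all $n\ge\alpha K$,*
$$R_n(\xi_K)\le\frac{V(\xi_K)}n\left\{1+C(K/n)^{1/2}\right\}.$$

For a regular sequence, $V(\xi_K)$ is of order $(1+\sigma^2)K$. The risk therefore drops from exponential to bounded as $n/K$ passes $\alpha(w)$, which will be called the *threshold* of the sequence. If $n/K\to\infty$, however slowly, Azriel's approximation is asymptotically an upper bound on $R_n(\xi_K)$.

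## 3 Main result

Let $U$ be exponential with rate 4, and let $\alpha_0$ be the solution of
$$E\exp\{-(4/\alpha_0)\operatorname{arsinh}(\cosh U)\}=1/2.\tag{4}$$

**Theorem 2.**

*(i) For each fixed $\sigma>0$, Azriel's designs $\xi_K^*$ form a regular sequence. If $\sigma^2\le2/(\pi-2)$, its profile is $w=1$ and its threshold is*
$$\alpha(1)=\frac{3\pi}{3\pi-8}=6.614\ldots.$$
*If $\sigma^2>2/(\pi-2)$, its threshold is strictly larger.*

*(ii) We have $\alpha_0>5.29$. For each $\alpha<\alpha_0$ there is $c>0$ such that $R_n(\xi)\ge\sigma^2e^{cK}$ for all large $K$, all $n\le\alpha K$ and every design $\xi$.*

*(iii) The designs $\xi_K^\dagger$ with density proportional to $h(x)/(36-11x^2)$ form a regular sequence whose threshold is at most $9\pi/5<5.66$.*

Thus, for $5.66K\le n\le6.61K$, the asymptotically minimax design has exponentially large minimax risk, while $\xi_K^\dagger$ has bounded minimax risk. The leverage density is most vulnerable to short gaps at the endpoints, and $\xi_K^\dagger$ moves mass there from the centre.

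The price paid in large samples is modest. One has $V(\xi_K^\dagger)\sim d(6/5+97\sigma^2/90)$, whereas $V(\xi_K^*)\sim d(1+\sigma^2)$ when $\sigma^2\le2/(\pi-2)$.

The closest published upper bounds for independent points are those of Cohen and Migliorati (2017). They show that weighted least squares with the density $h/d$ is stable with high probability when $n$ is of order $d\log d$. Their bounds in expectation contain a term that grows with the size of $m$, so they are not uniform over $\mathcal M$. Sample sizes proportional to $d$ have been obtained with dependent points by Chen and Price (2019) and Shimizu et al. (2024). For noiseless data, Chkifa and Dolbeault (2024) allow any ratio $n/d>1$, again with dependent points.

Regarding lower bounds, Mourtada (2022) expresses the minimax risk in a correctly specified model through the expected inverse information matrix, and Lemma 1 starts from the same Bayes argument. For trigonometric regression with uniform points, Nordio et al. (2008) observed in simulations that the least squares risk diverges at a critical value of $n/d$. The use of potential theory for polynomials bounded on a discrete set follows Rakhmanov (1996). Adcock et al. (2019) study the resulting instability for deterministic points.

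## 4 Unknown variance and weighted least squares

The estimator behind Theorem 1(ii) is linear in the responses and does not use $\sigma^2$. The design $\xi_K^\dagger$ does not use it either. The upper bound requires only independent observations whose errors have conditional mean zero and conditional variance at most $\sigma^2$. The lower bounds remain true over this larger class, since it contains the normal errors.

It is not claimed that weighted least squares itself attains the bound of Theorem 1(ii). The proof does show that, with weights $1/\xi_K'(X_i)$ and no truncation, its maximal risk above the threshold is at most $C(1+\sigma^2)n$. When $n$ is proportional to $K$, its risk therefore passes from exponential to at most linear growth at the same threshold.

## 5 Proofs

Points of $[-1,1]$ are written as $\cos\theta$ with $\theta\in[0,\pi]$, and $X_i=\cos\theta_i$. Functions on $[-1,1]$ are also regarded as even periodic functions of $\theta$. Unless specified otherwise, $c$ and $C$ are positive constants that do not depend on $K$, $n$, $t$ or $\sigma$.

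The Legendre polynomials satisfy $|P_k|\le\min\{1,(k\sin\theta)^{-1/2}\}$ and
$$P_k(\cos\theta)=\Big(\frac2{\pi k\sin\theta}\Big)^{1/2}\Big[\cos\{(k+\tfrac12)\theta-\tfrac\pi4\}+O\Big(\frac1{k\sin\theta}\Big)\Big];$$
see Szegő (1975, Sections 7.3 and 8.21). Summation gives
$$\frac hd\le\frac C{\sin\theta+1/K},\qquad\frac{\pi h\sin\theta}{2d}\to1\ \text{ uniformly as }K\sin\theta\to\infty.\tag{5}$$
Hence a regular sequence satisfies $\xi_K\le C\nu_0$, and $d\xi_K/d\nu\to1$ uniformly as $K\sin\theta\to\infty$. In particular, $\xi_K\to\nu$ in total variation.

Define
$$\Lambda=\sup\{\|f\|_\infty:f\in\mathcal P,\ |f(\theta_i)|\le1\text{ for all }i\},$$
$$\Lambda(\theta)=\sup\{|f(\theta)|:f\in\mathcal P,\ |f(\theta_i)|\le(1+K|\theta_i-\theta|)^2\text{ for all }i\}.$$
Neither quantity can increase when points are added.

### Proof of Theorem 1

(i) Choose a pair with $2\gamma+\alpha\log\int e^{-2g}d\nu>0$. Since $\int e^{-2g}d\xi_K\to\int e^{-2g}d\nu$, the result follows from Lemma 1 below with $\eta$ small.

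(ii) Fix $\alpha'\in(\alpha(w),\alpha)$, and at first use only $n_0=\lceil\alpha'K\rceil+1$ observations. For each $\theta$, fit a polynomial by least squares with weights $k_i=(1+K|\theta_i-\theta|)^{-4}$, and let $\hat m(\theta)$ be its value at $\theta$.

The fitted polynomial minus $\ell$ is the weighted projection of the residuals $e_i=Y_i-\ell(X_i)$. Every $f\in\mathcal P$ satisfies
$$f(\theta)^2\le\Lambda(\theta)^2\sum_ik_if(\theta_i)^2.\tag{6}$$
Therefore $\{\hat m(\theta)-\ell(\theta)\}^2\le\sum_i\Lambda_{-i}(\theta)^2k_ie_i^2$, where $\Lambda_{-i}$ is computed without the $i$th point. By independence and Lemma 3, the expectation is at most $Cn_0E(k_1e_1^2)$.

Now $\int k_1\sin\theta\,d\theta\le C(\sin\theta_1+1/K)/K$. Together with (5), this gives $E\|\hat m-\ell\|^2\le C(1+\sigma^2)$ on $\mathcal M$. The projection $\ell_0$ of $\hat m$ on $\mathcal P$ satisfies the same bound.

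Given an estimate $\ell_j\in\mathcal P$ and $N$ fresh observations, define
$$\ell_{j+1}=\ell_j+\frac1N\sum_i\frac{Y_i-\ell_j(X_i)}{\xi_K'(X_i)}\,\phi(X_i)^T\phi.$$
This is conditionally unbiased for $\ell$. Bounding its variance by the second moment gives
$$E\|\ell_{j+1}-\ell\|^2\le N^{-1}\{V(\xi_K)+CK\,E\|\ell_j-\ell\|^2\}.$$
Apply this first with $N=\lceil c(nK)^{1/2}\rceil\le(n-n_0)/2$, which gives a risk of at most $C(1+\sigma^2)(K/n)^{1/2}$. Then apply it with all the remaining observations, for which $n/N\le1+C(K/n)^{1/2}$. The result follows. ∎

For the claim in Section 4, apply (6) to the error $f$ of weighted least squares. Since $k_i\sin\theta\le\sin\theta_i+1/K\le C/\xi_K'(X_i)$,
$$\|f\|^2\le C\int_0^\pi\Lambda(\theta)^2d\theta\ \sum_i\frac{e_i^2}{\xi_K'(X_i)}.$$
Leaving out one point as before bounds the expectation by $C(1+\sigma^2)n$.

**Lemma 1.** *For each pair and each $\eta>0$ there is $c>0$ such that, for all $K$, $n$ and $\xi$,*
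$$R_n(\xi)\ge\frac{c\sigma^2}{nd^2}\,e^{2K(\gamma-\eta)}\Big(\int e^{-2g}d\xi\Big)^n.$$

*Proof.* Take $m\in\mathcal P$ with independent normal coefficients whose variance tends to infinity. The Bayes risk increases to $\sigma^2E\operatorname{tr}A^{-1}$, where $A=\sum_i\phi(X_i)\phi(X_i)^T$ and the trace is infinite if $A$ is singular. Since $\|f\|_\infty\le d\|f\|$ on $\mathcal P$, it follows that $R_n(\xi)\ge\sigma^2E\Lambda^2/(nd^2)$.

To bound $\Lambda$, we use a construction in the manner of Widom (1969). Consider
$$Kg_F(z,\infty)-\sum_{X_i\notin F}g_F(z,X_i)+\sum_jc_j\omega_j(z),$$
where the $\omega_j$ are the harmonic measures of the components of $F$. The conjugate periods of the last sum around these components can be any real numbers with sum zero. Those of the other terms have a sum in $2\pi\mathbb Z$. We can therefore choose the $c_j$, bounded in terms of $F$ alone, so that every period lies in $2\pi\mathbb Z$. The displayed function is then $\log|\Psi|$, where $\Psi$ is analytic on $\mathbb C\setminus F$, has a pole of order $K$ at infinity, and vanishes at each $X_i\notin F$.

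Let $f$ be the polynomial part of $\Psi$ at infinity, and assume that $\eta$ is small. Let $\Gamma$ be either of the level sets $g_F(\cdot,\infty)=\eta$ and $g_F(\cdot,\infty)=\eta/2$. The Cauchy integral of $\Psi$ over $\Gamma$ equals $f$ inside $\Gamma$ and $f-\Psi$ outside it.

On both level sets $|\Psi|\le Ce^{\eta K}$, and every point is at distance at least $c$ from one of them. Hence $|f(X_i)|\le Ce^{\eta K}$ for all $i$, and $|f(x)|\ge|\Psi(x)|-Ce^{\eta K}$. Rotate $f$ so that $f(x)$ is real, and take its real part. As $\Lambda\ge1$, we obtain
$$\Lambda\ge c\exp\Big\{K(\gamma-\eta)-\sum_ig(X_i)\Big\}.$$
Square and take expectations. ∎

The next lemma uses $\alpha(w)\ge\alpha_0>5$. This is shown, independently of Theorem 1, in the proof of Theorem 2(ii).

**Lemma 2.** *Suppose that $\xi_K\le C\nu_0$ and that $\xi_K\to\nu=w\nu_0$ in total variation, with $w$ positive and continuous. Let $\alpha>\alpha(w)$ and $2<p<\min\{2\alpha/\alpha(w),(\alpha-1)/2\}$. For each $\eta>0$, all large $K$, all $n\ge\alpha K$ and all $t$,*
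$$\operatorname{pr}(\Lambda>e^t)\le e^{\eta K-pt}.$$

*Proof.* It suffices to take $n=\lceil\alpha K\rceil$. Given $r>0$, inspect the angles in order. Keep an angle if it is at distance at least $r$ from $0$, from $\pi$ and from those already kept. When $N$ angles have been kept, the next is rejected with conditional probability at most $Cr(N+1)$. The kept angles and their negatives are $r$-separated on the circle, and
$$2|\cos\theta-\cos\theta'|=|e^{i\theta}-e^{i\theta'}|\,|e^{i\theta}-e^{-i\theta'}|.\tag{7}$$

*Large $t$.* If at least $d$ angles are kept, Lagrange interpolation and (7) give
$$\Lambda\le d\,4^K\{(2r/\pi)^KK!\}^{-2}\le\{C_1/(rK)\}^{2K}.$$
Take $rK=C_1e^{-t/(2K)}$. Then
$$\operatorname{pr}(\Lambda>e^t)\le2^n(Ce^{-t/(2K)})^{n-K}\le e^{-pt}$$
for $t\ge AK$, provided the constant $A$ is large enough.

*The range $t\le AK$.* Constants $a,\epsilon,D,J$ will be fixed in this order. Take $r=1/(DK)$. More than $\epsilon K$ angles are rejected with probability at most $2^n(C/D)^{\epsilon K}$, which is below $e^{-pAK}$ for $D$ large. Exclude this event.

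Let $\mathcal X$ be the set of kept points. Choose $\mathcal Z\subset\mathcal X$ of size $d$ to maximize the product of the mutual distances. Split $[0,\pi]$ into $J$ equal blocks, and let $\rho$ be the empirical distribution of $\mathcal Z$, spread uniformly in $\theta$ within each block. Put
$$u(y)=\int\log(2|y-y'|)\,d\rho(y'),\qquad B_z(y)=\prod_{z'\in\mathcal Z\setminus\{z\}}2|y-z'|.$$
For $J$ large and then $K$ large, the following hold uniformly in $\mathcal X$ and $z\in\mathcal Z$:

- $u$ varies by at most $\epsilon$ on each block;
- $\log B_z(y)\le d\{u(y)+\epsilon\}$ for all $y\in[-1,1]$;
- $\log B_z(y)\ge d\{u(y)-\epsilon\}$ if $y=z$ or $y\in\mathcal X\setminus\mathcal Z$.

To see this, truncate each factor in (7) from below at a small number $\tau$. The logarithm becomes Lipschitz, so spreading within blocks changes its mean by $O\{1/(\tau J)\}$. The truncation changes $u$ by $O(D\tau)$, because $\rho\le CD\nu_0$. It can only increase $\log B_z$, and by separation it increases it by $O(D\tau d)$ at the points in the third statement.

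Let $u_0=\min_{\mathcal Z}u$. Lagrange interpolation on $\mathcal Z$ gives
$$\log\Lambda\le\log d+d(\max u-u_0+2\epsilon).\tag{8}$$
For $y\in\mathcal X\setminus\mathcal Z$, maximality gives $B_z(y)\le B_z(z)$ for every $z\in\mathcal Z$, and so $u(y)\le u_0+2\epsilon$.

Let $F$ be the union of the closed blocks on which $\min u\le u_0+2\epsilon$. Then $u\le u_0+3\epsilon$ on $F$, and all kept points outside $F$ belong to $\mathcal Z$. Let $x$ be the midpoint of a block on which $u$ attains its maximum. If $x\in F$, then $\log\Lambda\le6\epsilon d$. This case can be ignored, as the lemma is trivial for $t\le6\epsilon d$ when $\epsilon$ is small.

Otherwise $(F,x)$ is one of at most $J2^J$ pairs. Integrating (2) against $\rho$ gives
$$u(x)\le u_0+3\epsilon+\gamma-\int g\,d\rho.$$
Let $\bar g$ be the block average of $g$ under $\nu_0$, and let $\tilde g=\min(\bar g,\gamma+a)$. Since $\bar g=0$ on $F$, we have $d\int g\,d\rho=\sum_{y\in\mathcal X}\bar g(y)$. Thus (8) yields
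$$\log\Lambda\le7\epsilon d+d\gamma+\epsilon K(\gamma+a)-\sum_{i=1}^n\tilde g(X_i).\tag{9}$$

Take $J$ so large that $w$ varies by a factor of at most $1+\epsilon$ on each block. By Jensen's inequality and (3), for large $K$,
$$Ee^{-p\tilde g(X_1)}\le(1+\epsilon)\int e^{-2g}d\nu+e^{-2(\gamma+a)}+o(1)\le(1+2\epsilon+e^{-2a})e^{-2\gamma/\alpha(w)}.$$
For small $\epsilon$ and large $K$, we have $p(d+\epsilon K)\le2n/\alpha(w)$. By Markov's inequality, the right side of (9) exceeds $t$ with probability at most
$$\exp\{-pt+p\epsilon(7d+aK)+n(2\epsilon+e^{-2a})\}.$$
This is at most $e^{\eta K/2-pt}$ if $a$ is large and $\epsilon$ is small. Sum over the pairs and add the excluded event. ∎

**Lemma 3.** *If $\xi_K$ is regular and $\alpha>\alpha(w)$, then $E\Lambda(\theta_0)^2\le C$ for all large $K$, all $n\ge\alpha K$ and all $\theta_0\in[0,\pi]$.*

*Proof.* Partition $[0,\pi]$ into $4K$ equal intervals. For such an interval $I$, let $\mathcal E(I,t)$ be the event that some $f\in\mathcal P$ and $\vartheta\in I$ satisfy
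$$f(\vartheta)=1,\qquad|f(\theta)|\le(1+K|\theta-\vartheta|)^3\ \text{ on }\mathbb R,\qquad|f(\theta_i)|\le e^{-t}(1+K|\theta_i-\vartheta|)^3\ \text{ for all }i.$$
Suppose that $f$ shows $\Lambda(\theta_0)>e^t$. Let $\vartheta$ maximize $|f(\theta)|(1+K|\theta-\theta_0|)^{-3}$ on $[0,\pi]$, and let $I$ contain $\vartheta$. Then $f/f(\vartheta)$ shows that $\mathcal E(I,t+\log\{1+K\operatorname{dist}(I,\theta_0)\})$ occurs. By summation over $I$, it suffices to prove that, for some $p'>2$,
$$\operatorname{pr}\{\mathcal E(I,t)\}\le Ce^{-p't}.\tag{10}$$

Choose $\alpha'>\alpha(w)$ and $\epsilon>0$ with $(1+\epsilon)^5\alpha'\le\alpha$. Take $p$ as in Lemma 2 for $\alpha'$, and take $p'\in(2,p)$. The event $\mathcal E(I,t)$ implies $\Lambda\ge e^t(1+\pi K)^{-3}$, so Lemma 2 gives (10) for $t\ge\delta K$, for any fixed $\delta>0$. Bounded $t$ is absorbed in $C$.

In the remaining range, the problem is reduced to one of degree $K'=\lceil Mt\rceil$. The constant $M$ is chosen large, and then $\delta$ small.

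*Localization.* Let $k\in[t+5,t+7]$ be even, with $t\ge7$. With $\operatorname{sinc}v=(\sin v)/v$, put
$$\Phi(\theta)=f(\theta)\operatorname{sinc}^k\{\epsilon K(\theta-\vartheta)/k\}.$$
This function has exponential type at most $(1+\epsilon)K$. With $R=2e/\epsilon$,
$$|\Phi(\theta)|\le Ct^5e^{-t}(K|\theta-\vartheta|)^{-2}\quad\text{when }K|\theta-\vartheta|\ge Rt.\tag{11}$$

Let $I_t=\{\theta\in[0,\pi]:K\operatorname{dist}(\theta,I)\le Rt\}$. Make an affine change of variable $\theta\mapsto\theta'$ with slope $(1+\epsilon)K/K'$. If $I_t$ contains $0$ or $\pi$, let the map fix that endpoint. Otherwise let it send the centre of $I$ to a fixed interior point at which $w<(1+\epsilon)\min w$. For $M$ large and $\delta$ small, the image $I_t'$ lies in $[0,\pi]$, and $\sup_{I_t'}w\le(1+\epsilon)\inf_{I_t}w$.

Writing $\Phi$ in the new variable, set
$$f_1(\theta')=\sum_{j\in\mathbb Z}\{\Phi(\theta'+2\pi j)+\Phi(-\theta'+2\pi j)\}.$$
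By Poisson summation, $f_1$ is a polynomial of degree at most $K'$ in $\cos\theta'$. By (11), $|f_1|\le Ct^3e^{-t}$ on $[0,\pi]\setminus I_t'$.

On $I_t'$, the same bound holds for the sum of all terms other than $\Phi(\theta')$ and, in the endpoint case, its reflection in the endpoint. Now $f$ is symmetric about the endpoints and $0\le\operatorname{sinc}^k\le1$. Hence $|f_1|\le Ct^3e^{-t}$ at the images of the sample points in $I_t$, while $f_1\ge1/2$ at the image of $\vartheta$ for large $t$.

*Coupling.* Except with probability $e^{-cK}$, the sample contains a Poisson process of intensity $n\xi_K/(1+\epsilon)$. By (5), $\xi_K\ge\nu/(1+\epsilon)$ outside a zone $K\sin\theta\le C$. Away from this zone, the image of the process has intensity at least $(1+\epsilon)\alpha'K'\nu$ on $I_t'$. Thin it there, and add independent points elsewhere, to obtain a Poisson process with exactly this intensity on $[0,\pi]$.

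With probability at least $c_1>0$, independently of the sample, no added point falls in the image of the zone within $I_t'$. In that case $\mathcal E(I,t)$ forces $\Lambda\ge ce^t/t^3$ for the new process and the degree $K'$. The new process has at least $\alpha'K'$ points, except with probability $e^{-cK'}$. Lemma 2, applied to the constant sequence $\nu$, now gives
$$c_1\big[\operatorname{pr}\{\mathcal E(I,t)\}-e^{-cK}\big]\le e^{-cK'}+Ct^{3p}e^{\eta K'-pt}.$$
The constants $c$ in the exponents do not depend on $M$. Taking $M$ large, and then $\delta$ and $\eta$ small, proves (10). ∎

### Proof of Theorem 2

*Endpoint pairs.* Take $x=1$ and $F=\{\tan(\theta/2)\ge T\}$, where $T>0$. The formula for the Green function of an interval gives $g=2\operatorname{arcosh}\{T/\tan(\theta/2)\}$ on $[-1,1]\setminus F$. With $U$ exponential of rate 4,
$$\gamma=2\operatorname{arsinh}T,\qquad e^{-2g(\theta)}=\operatorname{pr}\{\tan(\theta/2)\cosh U\ge T\}.\tag{12}$$

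*General pairs.* All the profiles in (i) and (iii) are even, so by reflection we may assume that $\kappa=\omega\{t<x\}\ge1/2$. For $|z|<1$ define
$$W(z)=\gamma-\log(1-2xz+z^2)+\int\log(1-2tz+z^2)\,d\omega(t).$$
Then $W(0)=\gamma$ and $W(\bar z)=\overline{W(z)}$. By (2), $\operatorname{Re}W=g(y)>0$, where $y=(z+1/z)/2$.

On the upper half-disc, $y$ lies in the lower half-plane and $\operatorname{Im}W=\int\{\arg(y-t)-\arg(y-x)\}\,d\omega(t)$. Hence
$$-\pi(1-\kappa)<\operatorname{Im}W<\pi\kappa$$
there. The variable $v=1/(x-y)$ also ranges over a half-plane, and
$$\frac{dW}{dv}=\int\frac{d\omega(t)}{v-1/(x-t)}$$
has an imaginary part of constant sign. So $W$ is injective on the upper half-disc. Consequently, on the whole disc,
$$|\operatorname{Im}W|<\pi\kappa,\quad\text{and each value with }|\operatorname{Im}W|>\pi(1-\kappa)\text{ is taken at most once.}\tag{13}$$

For $\lambda\in[4\kappa,4]$, the function $\zeta=2W/\lambda$ maps the disc into the half-strip $S=\{\operatorname{Re}\zeta>0,\ |\operatorname{Im}\zeta|<\pi/2\}$. The function $\sinh$ maps $S$ onto the right half-plane. With $U$ exponential of rate $\lambda$,
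$$H(\zeta)=\frac2\pi E\operatorname{Re}\arctan\frac{\cosh U}{\sinh\zeta}$$
is the bounded harmonic function on $S$ with boundary values $e^{-\lambda\operatorname{Re}\zeta}$. If $G$ is the Green function of $S$ and $dA$ is area, then
$$H(\zeta)-e^{-\lambda\operatorname{Re}\zeta}=\frac{\lambda^2}{2\pi}\int_SG(\zeta,\zeta')e^{-\lambda\operatorname{Re}\zeta'}dA(\zeta')\ge0.\tag{14}$$

**Part (i).** Take $\lambda=4$ and average (14) over the unit circle. This gives
$$\int e^{-2g}d\nu_0\le M(\gamma/2),\qquad M(b)=\frac2\pi E\arctan\frac{\cosh U}{\sinh b}.$$
By (12), equality holds for endpoint pairs. Differentiation shows that
$$-M'(b)=\frac4\pi\int_{-\infty}^\infty e^{-4|u|}\operatorname{sech}(b-u)\,du.$$
Convolutions and tail integrals of log-concave functions are log-concave (Prékopa, 1973). Hence $M$ is log-concave, with $M(0)=1$, and the supremum in (3) is approached by endpoint pairs as $\gamma\to0$. Since $E\operatorname{sech}U=2\pi-16/3$,
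$$\alpha(1)=\frac4{-M'(0)}=\frac{2\pi}{E\operatorname{sech}U}=\frac{3\pi}{3\pi-8}.$$
The same pairs show that every profile has threshold at least $\alpha(1)/w_e$, where $w_e$ is its value at $x=1$.

It remains to find the profile of (1). We have $d/h\to(\pi/2)\sin\theta$ uniformly. This follows from (5) and, where $K\sin\theta$ is bounded, from the fact that $|P_k|\ge1/2$ when $k\sin\theta\le c$. Thus $h_0/d$ converges to the solution $\tau$ of
$$\int\Big(\frac2{\pi\tau\sin\theta}-1\Big)_+d\mu=\sigma^{-2}.$$
The sequence is therefore regular, with $w$ proportional to $\max\{1,(\tfrac\pi2\tau\sin\theta)^{1/2}\}$. This is constant exactly when $\tau\le2/\pi$, that is, when $\sigma^2\le2/(\pi-2)$. Otherwise $w_e<1$.

**Part (ii).** Given any design $\xi$, let $Z_T$ and $Z_T'$ be the values of $\int e^{-2g}d\xi$ for the endpoint pair and for its mirror image. Take $T=\cosh U'$, where $U'$ is an independent copy of $U$. For every $y>0$, exchangeability gives
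$$\operatorname{pr}(y\cosh U\ge\cosh U')+\operatorname{pr}(y^{-1}\cosh U\ge\cosh U')=1,$$
and the same holds in the limits $y=0$ and $y=\infty$. By (12), $E(Z_T+Z_T')=1$.

If $\alpha<\alpha_0$, comparison with (4) shows that some pair satisfies $e^{2\gamma/\alpha}\int e^{-2g}d\xi>1$. In particular, $\alpha(w)\ge\alpha_0$ for every $w$.

The functions $e^{-2g}$ are continuous and the set of designs is weakly compact. So there are finitely many pairs and a constant $c>0$ such that, for every $\xi$, one of these pairs satisfies $e^{2\gamma/\alpha}\int e^{-2g}d\xi\ge1+c$. Lemma 1 gives the bound on the risk.

Finally, the expression averaged in (4) is $\{v/(1+\sqrt{1+v^2})\}^{4/\alpha}$ with $v=\operatorname{sech}U$. It is concave in $v$ for $\alpha\ge4$, so Jensen's inequality yields
$$\alpha_0\ge\frac4{\log2}\operatorname{arsinh}\frac1{2\pi-16/3}=5.298\ldots.$$

**Part (iii).** Put $a=6/5$ and $b=\sqrt{11}/5$, so that $a^2-b^2=1$. The profile is
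$$w=\frac{30}{36-11\cos^2\theta}=\frac12\sum_\pm\frac1{a\mp b\cos\theta}.$$
This is the average of the Poisson kernels at two real points $\pm z_0$, where $2z_0/(1+z_0^2)=b/a$. For an arbitrary pair, we must show that
$$Z=\int e^{-2g}d\nu\le e^{-10\gamma/(9\pi)}.$$

*Step 1: reduction to two points.* Take $\lambda=4\kappa\in[2,4]$. From now on, $c$ denotes $E\cosh U=\lambda^2/(\lambda^2-1)$. Let $f=c^{-1}\sinh\zeta$, which has positive real part, and let $y_\pm=f(\pm z_0)>0$. Define $y>0$ and $s\ge0$ by
$$\{1/y_+,\,1/y_-\}=\{(a-bs)/y,\ (a+bs)/y\}.$$
The Schwarz–Pick lemma gives $s\le1$. Since $\operatorname{Re}(1/f)>0$ and $w\le a$, the Herglotz representation gives $1/y_++1/y_-\le2a/f(0)$. Therefore
$$y\ge f(0)=\frac{\sinh\{\gamma/(2\kappa)\}}c\ge\frac{\sinh(\gamma/2)}{\kappa c}.\tag{15}$$

Let $L$ be the $\nu$-average of (14). By Jensen's inequality, $H\{\zeta(\pm z_0)\}\le(2/\pi)\arctan(1/y_\pm)$. Adding the arctangents gives
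$$Z\le\Delta(j)-L,\qquad\Delta(j)=\frac1\pi\operatorname{arccot}\frac{y-j/y}{2a},\qquad j=1+b^2(1-s^2),\tag{16}$$
where arccot takes values in $(0,\pi)$. Endpoint pairs have $s=\kappa=1$ and $L=0$. The next two steps show that the increase in $\Delta$ caused by $s<1$ is nearly offset, either by $L$ or by the factor $\kappa$ in (15).

*Step 2: a lower bound on $L$.* Consider $\zeta'=u+i\psi\in S$ with $v=|\sin\psi|>v_0$, where $v_0=-\cos(2\pi/\lambda)$. By (13), $\zeta'$ has at most one preimage $z$ in the disc. Put $G_\pm=G\{\zeta(\pm z_0),\zeta'\}$, and let $R_\pm$ be the Poisson integral at $\pm z_0$ of the boundary values of $G\{\zeta(\cdot),\zeta'\}$.

The boundary values of $\zeta$ lie on finitely many lines. For $\zeta'$ off these lines, the Poisson–Jensen formula gives $G_\pm=R_\pm+N_\pm$. Here $e^{-N_\pm}=|z\mp z_0|/|1\mp z_0z|$, and $N_\pm=0$ if there is no preimage.

If there is a preimage, then $e^{-R_+}$ is the modulus at $z$ of the analytic function
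$$\frac{f(z)-y_+}{f(z)+y_+}\cdot\frac{1-z_0z}{z-z_0}.$$
This function is bounded by one and has modulus $s$ at $-z_0$. A second application of the Schwarz–Pick lemma, as in Beardon and Minda (2004), gives
$$(1+s)\tanh(R_+/2)\ge(1-s)\tanh(N_-/2).$$
The same holds with the signs exchanged, and both inequalities are trivial if there is no preimage. Since $\tanh$ is subadditive,
$$R_++R_-\ge(1-s)\sum_\pm\tanh\frac{G_\pm}2\ge(1-s)\sum_\pm\frac{cy_\pm\sinh u\cos\psi}{\sinh^2u+v^2+c^2y_\pm^2}.\tag{17}$$
The last inequality uses $e^{-G_\pm}=|\sinh\zeta'-cy_\pm|/|\sinh\zeta'+cy_\pm|$.

Put $k=1-(\lambda+2)^{-2}$ and $q=6/\{(\lambda-1)(\lambda+5)\}$. For $A>0$, the Cauchy–Schwarz inequality gives
$$\lambda^2\int_0^\infty\frac{e^{-\lambda u}\sinh u}{\sinh^2u+A}\,du\ge\frac{\lambda^2\big(\int_0^\infty e^{-(\lambda+1)u}\sinh u\,du\big)^2}{\int_0^\infty e^{-(\lambda+2)u}\sinh u\,(\sinh^2u+A)\,du}=\frac k{A+q}.$$
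By (14), $L=(\lambda^2/4\pi)\int_S(R_++R_-)e^{-\lambda u}dA$. Insert (17), integrate in $u$, and apply Jensen's inequality in $v\in(v_0,1)$. The result is
$$L\ge\frac{(1-s)k(1-v_0)}{2\pi c}\sum_\pm\frac{y_\pm}{B+y_\pm^2},\qquad B=\frac{(1+v_0+v_0^2)/3+q}{c^2}.$$
Differentiation shows that $(1/3+q)/c^2$ decreases on $[2,4]$, so $B\ge125/256>0.48$.

Let $P=y_+y_-$ and $\Sigma=y_+^2+y_-^2$, so that $2P\le\Sigma\le4P$. We claim that
$$(B+\tfrac1{16})(B+P)(1+\Sigma+P^2)\ge B^2+B\Sigma+P^2.$$
Both sides are linear in $\Sigma$. At $\Sigma=2P$ the claim reduces to $(B+\frac1{16})(1+P)^2\ge B+P$, which holds because $B+\frac1{16}\ge\frac12$. At $\Sigma=4P$ the difference is a cubic in $P$ whose coefficients increase with $B\ge0.48$. It is therefore at least $0.03-0.34P+1.43P^2>0$.

It follows that
$$L\ge\frac{\beta(1-s)Q}\pi,\qquad Q=\frac{y_++y_-}{(1+y_+^2)(1+y_-^2)},\qquad\beta=\frac{k(1-v_0)}{2c(B+1/16)}.\tag{18}$$

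*Step 3: elimination of $s$ and $\lambda$.* With $y$ fixed, let $N(t)=4a^2y^2+(y^2-t)^2$. Then $\pi\Delta'(t)=2ay/N(t)$ and $Q=2ayj/N(j)$. The ratio $N(t)/t^2$ decreases on $(0,a^2]$, so $\pi\Delta'(t)\le Qj/t^2$ for $0<t\le j$. Integration, together with (16) and (18), gives
$$Z\le\Delta(j'),\qquad j'=\frac{1+0.44(1-s^2)}{1+\beta(1-s)}.$$

Let $r=1.08/(\kappa c)>1$. The inequality $j'\le r$ is quadratic in $1-s$, and it holds for all $s\in[0,1]$ if
$$r\beta+\{1.76(r-1)\}^{1/2}\ge0.88.\tag{19}$$
On $[2,4]$, $r$ decreases with $\lambda$ and $\beta$ increases. For the latter, note that $k$ increases, that $v_0$ and $c$ decrease, and that $(t+q)/c$ decreases for each fixed $t\in[0,1]$.

It therefore suffices to check (19) on subintervals, with $\beta$ evaluated at the left end and $r$ at the right end. Table 1 does this.

| $\lambda$ | $\beta\ge$ | $r\ge$ | Left side of (19) $\ge$ |
|---|---|---|---|
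| $[2,\,2.5]$ | 0 | 1.451 | 0.890 |
| $[2.5,\,2.75]$ | 0.074 | 1.363 | 0.900 |
| $[2.75,\,3]$ | 0.155 | 1.280 | 0.900 |
| $[3,\,3.3]$ | 0.260 | 1.188 | 0.884 |
| $[3.3,\,3.6]$ | 0.411 | 1.107 | 0.888 |
| $[3.6,\,3.85]$ | 0.583 | 1.046 | 0.894 |
| $[3.85,\,4]$ | 0.735 | 1.012 | 0.889 |

*Table 1: Verification of (19).*

Thus $Z\le\Delta(r)$. Since $y-r/y\ge y/r-r/y$, inequality (15) gives
$$Z\le\Xi\Big\{\frac{\sinh(\gamma/2)}{1.08}\Big\},\qquad\Xi(t)=\frac1\pi\operatorname{arccot}\frac{t-1/t}{2.4}=\frac1\pi\sum_\pm\arctan\frac{a\pm b}t.$$

*Step 4: an inequality in one variable.* Put $T=1.08t$ and $\Upsilon(t)=\exp\{-\frac{20}{9\pi}\operatorname{arsinh}T\}$. It remains to show that $\Xi\le\Upsilon$ on $(0,\infty)$.

Both functions equal one at zero, and
$$-\Xi'(t)=\frac{2.4}\pi\,\frac{1+t^2}{1+3.76t^2+t^4}\ge\frac{2.4/\pi}{1+2.76t^2},\qquad-\Upsilon'(t)=\frac{2.4}\pi\,\frac{\Upsilon(t)}{\sqrt{1+T^2}}\le\frac{2.4/\pi}{1+0.76t}.$$
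This settles $t\le1/4$. For $t\ge3$, we have $t\Xi(t)\le2.4/\pi<0.77$, while $t\Upsilon(t)$ increases and $3\Upsilon(3)>0.78$.

In between, $\Xi$ is convex, so
$$(\Upsilon-\Xi)''\le\Upsilon''\le0.83\,\Upsilon\Big\{\frac{0.71}{1+T^2}+\frac T{(1+T^2)^{3/2}}\Big\}.$$
This is at most $0.76$ on $[1/4,1]$ and at most $0.29$ on $[1,3]$. Direct evaluation shows that $\Upsilon-\Xi$ exceeds $0.009$ at $t=1/4$, and exceeds $0.015$ at $t=\frac12,\frac34,1,\frac32,2,\frac52,3$. Between consecutive points it falls below its chord by at most $0.76/128<0.006$ on $[1/4,1]$, and by at most $0.29/32<0.01$ on $[1,3]$. It is therefore positive on $[1/4,3]$, which completes the proof. ∎
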